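# Stationary Sets and Finite Termination for Smooth Optimization Problems on Convex Bodies: Dimension Five Is Exceptional

Claude

*Autonomous unpublished manuscript*

We ask which nonconvex problems over closed convex sets satisfy the finite termination criterion: every feasible sequence whose projected gradients tend to zero is eventually stationary. For a $C^1$ objective with at least one stationary point, we show that the criterion forces the stationary set to be a contractible set of global weak sharp minima. Conversely, let $A\ne S$ be the weak sharp optimal set of a $C^\infty$ function on a convex body $S\subset\mathbf R^n$, $n\ge2$. For $n\ne5$, the function can be changed away from $A$ so that the criterion holds with stationary set $A$ if and only if $A$ and $\partial S\setminus A$ are contractible. For $n=5$ this is false, and no condition on the homeomorphism type of $(S,A)$ can replace it. The obstruction comes from exotic smooth structures on four-manifolds.

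## 1. Introduction

Our object of study is the program

$$\min\{f(x)\mid x\in S\},\qquad S=\{x\in\mathbf R^n\mid c_i(x)\le0,\ i=1,\dots,m\},\tag{NP}$$

with $f$ of class $C^1$ and each $c_i$ convex and of class $C^1$. Any nonempty closed convex set can be written in this form, by taking $c_1=\operatorname{dist}(\cdot,S)^2$. Write $\bar S$ for the stationary set and $\nabla_Sf$ for the projected gradient. The *finite termination criterion* says that, for every sequence $\{x_k\}\subset S$,

$$\nabla_Sf(x_k)\to0\quad\Longleftrightarrow\quad x_k\in\bar S\ \text{ for all large }k.\tag{FT}$$

For convex programs with weak sharp minima, (FT) goes back to Burke and Ferris [1], whose additional hypotheses were removed in [2]. Zhao, Song, and Liu [3] obtained versions for nonconvex programs and expressed them through an SQP merit function. They assume that the whole set $\bar S$ is nondegenerate, or convex and weak sharp, possibly in a generalized sense. This raises a question: *which sets can be the stationary set of a nonconvex problem satisfying* (FT)?

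The closest work concerns unconstrained problems. Boumal, Criscitiello, and Rebjock [4] proved that the minimizer sets of smooth Polyak–Łojasiewicz functions on Euclidean spaces are, up to diffeomorphism, the contractible manifolds without boundary. In particular, a compact one is a point. Sontag [5] extended this to weaker gradient inequalities. Connectedness of sublevel sets is studied in [6], and neighborhoods of zero sets of Kurdyka–Łojasiewicz functions in [7]. The hypotheses of [4, 5] directly exclude nonoptimal stationary points, whereas (FT) says nothing about the values of $f$. Moreover, our solution sets need not be manifolds.

The main results are the following.

(1) If $f$ is $C^1$, $\bar S\ne\emptyset$, and (FT) holds, then $\bar S$ is the optimal set, is contractible, and satisfies a global weak sharp error bound (Theorem 3). If $S$ is polyhedral, $\bar S$ is a face.

(2) Let $A\neq S$ be the weak sharp optimal set of a $C^\infty$ function on a convex body $S\subset\mathbf R^n$, where $n\ge2$ and $n\ne5$. Then $A$ is the stationary set of a smooth problem on $S$ satisfying (FT) exactly when $A$ and $\partial S\setminus A$ are contractible (Theorem 13). Consequently, up to smooth embedding in a larger space, the stationary sets of such problems are exactly the compact contractible sets of positive reach (Corollary 14).

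(3) In $\mathbf R^5$ there are two homeomorphic pairs $(S,A)$ satisfying these conditions, of which only one admits such an objective (Theorem 17).

Several ideas are borrowed. Retraction along descent curves is due to Łojasiewicz and Kurdyka [8]. The link between semiconvex functions and positive reach is Bangert's [9]. Collecting critical points into a single one, and examining it through a cobordism, follows the ideas of Takens [10] and King [11]. The h-cobordism and cork theorems are quoted where they are used.

Section 2 fixes notation. Section 3 proves (1), and Section 4 proves (2) and (3).

## 2. Definitions and Notation

Let $\mathbf B$ be the closed unit ball and $\Sigma$ the unit sphere of $\mathbf R^n$. A *convex body* is a compact convex set with interior points. *Smooth* means $C^\infty$. We write $T_S$ and $N_S$ for the tangent and normal cones, and $P(\cdot\mid S)$ for the projection onto $S$. Thus $\nabla_Sf(x)=P(-\nabla f(x)\mid T_S(x))$. Put

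$$\sigma(x)=\|\nabla_Sf(x)\|=\operatorname{dist}(-\nabla f(x),N_S(x))=\max\{-\langle\nabla f(x),v\rangle\mid v\in T_S(x),\ \|v\|\le1\}.$$

The function $\sigma$ is lower semicontinuous [12], so $\bar S=\{\sigma=0\}$ is closed. Clearly (FT) holds if and only if there is $\alpha>0$ such that

$$\sigma(x)\ge\alpha\qquad\forall x\in S\setminus\bar S.\tag{1}$$

The optimal set $S^*\neq\emptyset$, with optimal value $f^*$, is *weak sharp* with constant $\alpha>0$ if

$$f(x)-f^*\ge\alpha\operatorname{dist}(x,S^*)\qquad\forall x\in S.\tag{2}$$

Suppose Slater's condition holds and the SQP matrices of [3] are uniformly positive definite and bounded. Then $\bar S$ is the KKT set, and the merit function $\phi$ of [3] is comparable to $\sigma^2$ by [3, Theorem 7]. In that case (FT) may equally be stated with $\phi(x_k)\to0$.

A closed set has *reach* at least $R$ if each point at distance less than $R$ from it has a unique nearest point in it. For compact sets, positive reach is preserved by $C^2$ diffeomorphisms of a neighborhood [13, Theorem 4.19].

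Let $A'\subsetneq\Sigma$ be nonempty and compact, with positive reach, and let $d$ be the geodesic distance to $A'$ in $\Sigma$. Geodesic and Euclidean nearest points coincide. Hence, by [13, Theorem 4.8], there is $r_0>0$ such that $d$ has a locally Lipschitz unit gradient on $\{0<d<r_0\}$. The integral curves of this gradient are the *normal geodesics* $\theta(t)$, $0\le t<r_0$, with $d(\theta(t))=t$.

A *domain* in $\Sigma$ is a compact submanifold of codimension zero with nonempty boundary.

**Definition 1.** A *tube* about $A'$ is a $C^2$ domain $U\subset\{d<r_0\}$ with $A'\subset\operatorname{int}U$, whose boundary meets each normal geodesic exactly once and transversally.

Sliding along normal geodesics gives homotopy equivalences

$$U\simeq A',\qquad \operatorname{cl}(\Sigma\setminus U)\simeq\Sigma\setminus A'.\tag{3}$$

If $A'$ is itself a smooth domain, we take $r_0$ so small that the normal geodesics form a smooth collar. Then $\partial U$ is a graph over $\partial A'$, so an ambient isotopy, as differentiable as $U$, carries $U$ onto $A'$.

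## 3. Error Bound

In this section $f$ is $C^1$, and $S$ need not be bounded.

**3.1. Local Properties of $\bar S$.** Sard's theorem is unavailable for $C^1$ functions. We use a Lipschitz retraction in its place.

**Lemma 2.** *Suppose (1) holds and $\bar x\in\bar S$. Then $f(x)\ge f(\bar x)$ for all $x\in S$ near $\bar x$, with equality if $x\in\bar S$.*

*Proof.* Let $p=\nabla f(\bar x)$. Take $x\in S$ so close to $\bar x$ that all points below lie in a ball on which $\|\nabla f-p\|\le\alpha/8$. Put

$$\delta=\operatorname{dist}(x,\bar S),\qquad\lambda=4\delta/\alpha,\qquad R(x)=P(x-\lambda p\mid S).$$

The map $R$ is Lipschitz and fixes the points of $\bar S$.

Suppose $\delta>0$, and let $z\in\bar S$ be nearest to $x$. Since $z=P(z-\lambda\nabla f(z)\mid S)$, we have $\|R(x)-z\|\le\delta+\lambda\alpha/8$. Hence $\|x-R(x)\|\le5\delta/2$. Also $(x-R(x))/\lambda-p\in N_S(R(x))$, so

$$\sigma(R(x))\le\frac{\|x-R(x)\|}{\lambda}+\frac\alpha8\le\frac{3\alpha}4.$$

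By (1), $R(x)\in\bar S$.

For $z\in\bar S$ near $\bar x$, the Lipschitz path $\omega(t)=R(\bar x+t(z-\bar x))$ therefore joins $\bar x$ to $z$ inside $\bar S$. At almost every $t$, both $\pm\omega'(t)$ belong to $T_S(\omega(t))$, so $\langle\nabla f(\omega(t)),\omega'(t)\rangle=0$. Thus $f(z)=f(\bar x)$.

Finally, let $\delta>0$ and $\ell=\|x-R(x)\|\ge\delta$. The projection inequality gives $\langle p,x-R(x)\rangle\ge\ell^2/\lambda\ge\alpha\ell/4$. Therefore

$$f(x)-f(\bar x)=f(x)-f(R(x))\ge\alpha\ell/4-\alpha\ell/8>0.\qquad\square$$

**3.2. Global Error Bound.**

**Theorem 3.** *Suppose $\bar S\ne\emptyset$ and (1) holds. Then $\bar S=S^*$, inequality (2) holds with the same $\alpha$, and $\bar S$ is a retract of $S$. In particular, $\bar S$ is contractible.*

*Proof.* Fix $\beta\in(0,\alpha)$. For each $x_0\in S\setminus\bar S$ there is $y\in S\setminus\{x_0\}$ such that $\langle\nabla f(x),y-x\rangle<-\beta\|y-x\|$ for $x$ near $x_0$. Combine the fields $(y-x)/\|y-x\|$ by a partition of unity. This gives a smooth field $X$ on an open set that contains $S\setminus\bar S$ and is disjoint from $\bar S$, with

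$$X(x)\in T_S(x),\qquad\|X(x)\|\le1,\qquad\langle\nabla f(x),X(x)\rangle\le-\beta\qquad(x\in S\setminus\bar S).$$

By Nagumo's invariance theorem, forward orbits from $S\setminus\bar S$ stay in $S$. A maximal orbit either exists for all time, with $f\to-\infty$, or converges in finite time to a point $\pi(x)\in\bar S$. Set $\pi(x)=x$ on $\bar S$. On the set $D$ where $\pi$ is defined,

$$f(x)-f(\pi(x))\ge\beta\|x-\pi(x)\|.\tag{4}$$

Let $z\in\bar S$, and take a ball about $z$ in which Lemma 2 applies. An orbit starting at $x$ in this ball can remain there for time at most $(f(x)-f(z))/\beta$. So if $x$ is close to $z$, its orbit ends in the ball, and

$$\|\pi(x)-z\|\le\|x-z\|+(f(x)-f(z))/\beta,\qquad f(\pi(x))=f(z).$$

By continuous dependence on initial points, it follows that $D$ is open in $S$, that $\pi$ is continuous, and that $f\circ\pi$ is locally constant.

Fix $v\in f(\bar S)$. The set $D_v=\{x\in D\mid f(\pi(x))=v\}$ is nonempty and open, and $D\setminus D_v$ is open. If $x\notin D$, its orbit reaches $\{f<v\}$, and so do all nearby orbits. Hence $S\setminus D_v$ is open, and connectedness gives $D_v=S$.

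Thus $\pi$ retracts $S$ onto $\bar S$, and $f=v$ on $\bar S$. By (4), $f-v\ge\beta\operatorname{dist}(\cdot,\bar S)$ on $S$. Let $\beta\uparrow\alpha$. $\square$

**Corollary 4.** *If $S$ is compact and $\bar S$ is nondegenerate, that is, $-\nabla f(z)\in\operatorname{int}N_S(z)$ for all $z\in\bar S$, then (NP) has exactly one stationary point.*

*Proof.* By [3, Corollary 18], (FT) holds. So $\bar S$ is connected and $f$ is constant on it. A nondegenerate point is a strict local minimizer, and is therefore isolated in $\bar S$. $\square$

For linear constraints, (FT) forces the convexity assumed in [3, Theorem 30].

**Corollary 5.** *If $S$ is polyhedral, $\bar S\ne\emptyset$, and (FT) holds, then $\bar S$ is a face of $S$.*

*Proof.* For $z\in\bar S$, let $F_z$ be the face on which $\langle\nabla f(z),\cdot\rangle$ is minimal. The function $y\mapsto\operatorname{dist}(-\nabla f(z),N_S(y))$ takes finitely many values and vanishes exactly on $F_z$. It differs from $\sigma(y)$ by at most $\|\nabla f(y)-\nabla f(z)\|$. By (1), $\bar S$ coincides with $F_z$ near $z$.

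So $\bar S$ is closed, connected, and locally convex. It is convex by the Tietze–Nakajima theorem. All the faces $F_z$ then have the same affine hull as $\bar S$, so they coincide. The set $\bar S$ is open and closed in this face, and hence equals it. $\square$

## 4. Finite Termination

From now on $n\ge2$ and $S$ is a convex body, translated so that $0\in\operatorname{int}S$. Let $\gamma$ be its gauge. The map $\rho(\theta)=\theta/\gamma(\theta)$ is bi-Lipschitz from $\Sigma$ onto $\partial S$. We can approximate $\gamma$ uniformly on $\Sigma$ by *smooth gauges* $\tilde\gamma$, meaning gauges of convex bodies that are smooth off the origin. To see this, apply [14, Section 3.4] to the polar body.

**4.1. Radial Properties of Weak Sharp Minima.** The first lemma is essentially known; compare [9].

**Lemma 6.** *If $\nabla f$ is $L$-Lipschitz on $S$ and (2) holds, then $S^*$ has reach at least $\alpha/L$.*

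*Proof.* Suppose $y$ has two nearest points in $S^*$, at distance $\delta$ from $y$ and $\ell>0$ from each other. Their midpoint $w$ satisfies $f(w)-f^*\le L\ell^2/8$. Hence

$$\delta\le\|y-w\|+\operatorname{dist}(w,S^*)\le\delta-\frac{\ell^2}{8\delta}+\frac{L\ell^2}{8\alpha},$$

and so $\delta\ge\alpha/L$. $\square$

**Lemma 7.** *Let $f$ be $C^2$, with $f^*=0$ and a weak sharp optimal set $A\ne S$. Then $A\subset\partial S$, $\langle\nabla f(x),x\rangle<0$ on $A$, and $A'=\rho^{-1}(A)$ has positive reach.*

*Suppose also that $A'\neq\Sigma$, and put $G=f\circ\rho$. There is $c>0$ such that the following hold for every sufficiently small $r>0$, with $\varepsilon=cr$.*

(i) *$G$ increases at rate at least $c$ along normal geodesics in $\{d\le r\}$.*

(ii) *There is $r_1\in(0,r)$ such that, for every smooth gauge $\tilde\gamma$ close enough to $\gamma$, the function $\tilde G(\theta)=f(\theta/\tilde\gamma(\theta))$ satisfies*

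$$\tilde G<\varepsilon\ \text{ on }\{d\le r_1\},\qquad\tilde G>3\varepsilon\ \text{ on }\{d\ge r\},$$

*and increases at rate at least $c$ along normal geodesics in $\{r_1\le d\le r\}$. In particular, $U=\{\tilde G\le2\varepsilon\}$ is a tube about $A'$.*

*Proof.* Suppose $x\in A$ and $\nabla f(x)=0$. Then $f\le(\alpha/2)\operatorname{dist}(\cdot,A)$ near $x$. By (2), a neighborhood of $x$ in $S$ lies in $A$, and $\nabla f$ vanishes on it. So the set of such $x$ is open and closed in $S$. It is empty because $A\ne S$. Stationarity and $0\in\operatorname{int}S$ now give $A\subset\partial S$ and $\langle\nabla f(x),x\rangle<0$ on $A$.

The map $x\mapsto(1+f(x))x/\|x\|$ is injective on $A$ and has invertible derivative there. It is therefore a $C^2$ diffeomorphism near $A$, and it carries $A$ onto $A'$. By Lemma 6, $A'$ has positive reach.

By (2), $G\ge4cd$ on $\Sigma$ for some $c>0$. Along a normal geodesic, put $s(t)=\tilde\gamma(\theta(t))$ and

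$$h(t)=\tilde G(\theta(t))=\Phi(\theta(t),s(t)),\qquad\Phi(\theta,s)=f(\theta/s).$$

Convexity and homogeneity of $\tilde\gamma$, together with $\theta''=-\theta$, give $|s'|\le\max_\Sigma\tilde\gamma$ and $s''\ge-s$. Moreover, $\partial_s\Phi>0$ when $\theta/s$ is near $A$. All terms of $h''$ other than $(\partial_s\Phi)s''$ are bounded. Thus $h''\ge-L$ for small $t$, where $L$ is independent of the geodesic and of $\tilde\gamma$ near $\gamma$.

Take $r<r_0$ in this range with $Lr\le2c$. Choose $r_1\in(0,r)$ with $G\le\varepsilon/2$ on $\{d\le r_1\}$. Require $\eta=\max|\tilde G-G|<\min\{\varepsilon/2,cr_1\}$. The two inequalities in (ii) follow. For $r_1\le t\le r$,

$$h'(t)\ge\frac{h(t)-h(0)}t-\frac{Lt}2\ge4c-\frac{2\eta}{r_1}-c\ge c.$$

This proves (ii). Letting $\tilde\gamma\to\gamma$ and then $r_1\to0$ proves (i). $\square$

**4.2. A Necessary Condition.** Under (FT), the sphere must be the double of a tube.

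**Proposition 8.** *Let $f$ be $C^2$ and satisfy (FT), with $A=\bar S\ne S$. Then there are a tube $U$ about $A'$ and a $C^2$ diffeomorphism $\operatorname{cl}(\Sigma\setminus U)\to U$ that fixes $\partial U$ pointwise.*

*Proof.* Normalize $f^*=0$. By Theorem 3, $A$ is weak sharp and contractible, so $A'\ne\Sigma$ and Lemma 7 applies. Choose $r$ so small that

$$\langle\nabla f(x),x\rangle<0\quad\text{on }S\cap\{f\le2\varepsilon\}.\tag{5}$$

No point $x$ of the compact set $S\cap\{f\ge2\varepsilon\}$ is stationary, so each admits $y\in\operatorname{int}S$ with $\langle\nabla f(x),y-x\rangle<0$. A finite partition of unity gives a smooth map $Y$, defined near this set and with values in a compact subset of $\operatorname{int}S$, such that $X(x)=Y(x)-x$ satisfies

$$\langle\nabla f,X\rangle<0\quad\text{on }S\cap\{f\ge2\varepsilon\}.\tag{6}$$

Take $\tilde\gamma$ as in Lemma 7, and put $\tilde S=\{\tilde\gamma\le1\}$. If $\tilde\gamma$ is close enough to $\gamma$, then (5) and (6) hold with $\tilde S$ in place of $S$, and $Y$ takes values in $\operatorname{int}\tilde S$. So $X$ points strictly inward along $\partial\tilde S$ wherever it is defined. Since $2\varepsilon$ is a regular value of $\tilde G$, the sets

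$$\Gamma_+=\partial\tilde S\cap\{f\ge2\varepsilon\},\qquad\Lambda=\tilde S\cap\{f=2\varepsilon\},\qquad\Gamma_-=\partial\tilde S\cap\{f\le2\varepsilon\}$$

are $C^2$ hypersurfaces with a common boundary.

By (6), a forward orbit of $X$ from $\Gamma_+$ reaches $\Lambda$ in finite time, and it does not return to $\partial\tilde S$ on the way. A backward orbit from $\Lambda$ leaves $\tilde S$ in finite time, through $\Gamma_+$. The field is transverse to both hypersurfaces, so its orbits define a $C^2$ diffeomorphism $\Gamma_+\to\Lambda$.

By (5), $f(0)>2\varepsilon$, and $f$ decreases strictly along each ray in $\tilde S$ once it is at most $2\varepsilon$. So radial projection is a $C^2$ diffeomorphism $\Lambda\to\Gamma_-$.

Both maps fix the common boundary. Transport their composition radially to $\Sigma$, where $\Gamma_-$ becomes the tube $\{\tilde G\le2\varepsilon\}$. $\square$

**4.3. A Sufficient Condition.** Let $U\subset\Sigma$ be a smooth domain, let $V=\operatorname{cl}(\Sigma\setminus U)$, and let $Z\cong\partial U\times[-1,1]$ be a bicollar of $\partial U$. Introducing corners along $\partial Z$ makes $\mathbf B$ a cobordism from $\operatorname{cl}(U\setminus Z)$ to $\operatorname{cl}(V\setminus Z)$, with side $Z$. By uniqueness of collars and corners [15, Chapter 2], this cobordism depends only on the isotopy class of $U$.

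**Definition 9.** The domain $U$ is *split* if the product structure of $Z$ extends to a smooth product structure on this cobordism.

**Lemma 10.** *If $n\ne5$ and $U$ and $V$ are contractible, then $U$ is split.*

*Proof.* The relative h-cobordism theorem [16; 15, Chapter 5] concerns a compact simply connected smooth cobordism of dimension at least six whose side is a product. If the inclusions of both ends are homotopy equivalences, the product structure of the side extends over the cobordism. This settles $n\ge6$.

If $n\le4$, then $\partial U$ is a homology sphere of dimension at most two, and hence a sphere. By the smooth Schoenflies theorem in dimensions at most three, $U$ is a disc. By the disc theorem it is isotopic to a hemisphere, whose cobordism is a cylinder. $\square$

**Lemma 11.** *Let $0$ be a regular value of $g\in C^\infty(\Sigma)$, and suppose $\{g\le0\}$ is a split domain. Then $F_g(x)=\|x\|\,g(x/\|x\|)$ agrees, outside any prescribed neighborhood of $0$, with a smooth function on $\mathbf R^n$ that has no critical points.*

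*Proof.* The function $F_g$ has no critical points off the origin: its radial derivative is $g$, and $\nabla g\ne0$ where $g=0$.

Take $\delta>0$ such that $[-\delta,\delta]$ consists of regular values of $g$, and put $C=\{x\in\mathbf B\mid|F_g(x)|\le\delta\}$. This is a star-shaped manifold with corners, with radial function $\min\{1,\delta/|g|\}$. Its ends lie in $\{F_g=\pm\delta\}$, and its side is the bicollar $\Sigma\cap\{|g|\le\delta\}$. So $C$ is the cobordism of Definition 9. Hence $C\cong\{g\le-\delta\}\times[-\delta,\delta]$, and the second coordinate $s$ equals $F_g$ on $\partial C$.

Near $\partial C$ we have $\partial_sF_g>0$. On vertical segments near the side, its integral is $2\delta$. We can therefore choose a smooth positive function on $C$ that agrees with $\partial_sF_g$ near $\partial C$ and has integral $2\delta$ on every vertical segment. Integrate it in $s$, starting from the value $-\delta$. The result has no critical points and agrees with $F_g$ near $\partial C$.

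Extend it by $F_g$ to a function $\hat F$ on $\mathbf R^n$. By homogeneity, $\lambda\hat F(x/\lambda)$ has the required properties for small $\lambda>0$. $\square$

We now replace all unwanted stationary points by one conical point at the origin, and then remove that point.

**Proposition 12.** *Let a smooth function $f_0$ satisfy all the hypotheses of Lemma 7, and suppose the tubes given by that lemma are split. Then there is a smooth $f$, equal to $f_0$ near $A$, that satisfies (FT) with $\bar S=A$.*

*Proof.* We first construct a radial coordinate. Near $A$, the set $\{f_0=0\}$ coincides with a radial graph $\{\zeta(\theta)\theta\}$, where $\zeta$ can be taken smooth and positive on all of $\Sigma$. Choose a smooth $w>0$ on $\mathbf R^n$ that equals $-\langle\nabla f_0(x),x/\|x\|\rangle$ near $A$ and equals $1$ near $0$. By adding to $w$ a nonnegative term $a(\|x\|)b(x/\|x\|)$ supported in a small annulus about $0$, we can make $\int_0^{\zeta(\theta)}w(s\theta)\,ds$ equal to a constant $\mu$. Put

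$$u(t\theta)=\mu-\int_0^tw(s\theta)\,ds\qquad(t\ge0,\ \theta\in\Sigma).$$

Then $u$ is smooth off $0$, with negative radial derivative. It equals $f_0$ near $A$ and $\mu-\|x\|$ near $0$.

Apply Lemma 7 to $f_0$, with $r$ so small that $u\circ\rho=G$ on $\{d\le r\}$. Then

$$t\theta\in S\iff u(t\theta)\ge G(\theta)\qquad\text{whenever }d(\theta)\le r.\tag{7}$$

Choose a smooth $\chi$ with $\chi=-1$ on $(-\infty,\varepsilon]$, $\chi=1$ on $[3\varepsilon,\infty)$, $\chi'>0$ in between, and $\chi(2\varepsilon)=0$. Set $g=\chi\circ\tilde G$ and

$$F(x)=\mu+(\mu-u(x))\,g(x/\|x\|).$$

Near $A$ we have $F=f_0$, so the points of $A$ are stationary. For $x\in S\setminus(A\cup\{0\})$, put $\theta=x/\|x\|$. We show that $x$ is not stationary for $F$.

*Case 1: $\tilde G(\theta)\ge3\varepsilon$.* Here $\nabla F(x)=-\nabla u(x)$, so $-x$ is a feasible descent direction.

*Case 2: $\varepsilon<\tilde G(\theta)<3\varepsilon$.* Here $r_1<d(\theta)<r$. Move $x$ so that $u$ stays constant while $\theta$ runs backward along its normal geodesic. By (7) and Lemma 7(i), this curve stays in $S$. By Lemma 7(ii), the initial derivative of $F$ along it is at most $-c(\mu-u(x))\chi'(\tilde G(\theta))<0$.

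*Case 3: $\tilde G(\theta)\le\varepsilon$.* Here $\nabla F(x)=\nabla u(x)$ and $d(\theta)<r$. If $x\in\operatorname{int}S$, then $\|\nabla_SF(x)\|\ge\min_Sw$. Otherwise $x=\rho(\theta)$ with $d(\theta)>0$. Follow the image under $\rho$ of the normal geodesic backward. Then $u$ decreases at rate at least $c$, so $\|\nabla_SF(x)\|\ge c/\operatorname{Lip}(\rho)$.

Near the origin $F=\mu+F_g$, and $\{g\le0\}$ is a split tube. By Lemma 11, we can change $F$ in a small ball inside $\operatorname{int}S$ to obtain a smooth $f$ with $\bar S=A$.

Case 3 gives a uniform positive lower bound for $\sigma$ on $S\setminus A$ near $A$. On the compact remainder of $S$, the function $\sigma$ is positive and lower semicontinuous. Thus (1) holds. $\square$

**4.4. The Necessary and Sufficient Condition.** By Theorem 3, only weak sharp optimal sets can be stationary sets under (FT). The next theorem determines which of them occur.

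**Theorem 13.** *Let $S\subset\mathbf R^n$ be a convex body, where $n\ge2$ and $n\ne5$. Let $A\ne S$ be the optimal set of a smooth function $f_0$ on $S$, and suppose it is weak sharp. The following are equivalent.*

(a) *Some $C^2$ objective on $S$ satisfies (FT) with $\bar S=A$.*

(b) *Both $A$ and $\partial S\setminus A$ are contractible.*

(c) *Some smooth objective on $S$, equal to $f_0$ near $A$, satisfies (FT) with $\bar S=A$.*

*Proof.* Clearly (c) implies (a).

*Necessity of* (b). Assume (a). By Theorem 3, $A$ is contractible. By Proposition 8 and (3),

$$\partial S\setminus A\cong\Sigma\setminus A'\simeq\operatorname{cl}(\Sigma\setminus U)\cong U\simeq A.$$

*Sufficiency of* (b). Normalize $\min_Sf_0=0$. Since $A$ is contractible, $A'\ne\Sigma$. By (3), each tube given by Lemma 7 is contractible, and so is the closure of its complement. Lemma 10 and Proposition 12 give (c). $\square$

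**Corollary 14.** *If $f$ is $C^2$, $S$ is a convex body, and (FT) holds, then $\bar S$ is compact, contractible, and of positive reach. Conversely, let $K\subset\mathbf R^k$ have these three properties, and let $n\ge\max\{k+2,6\}$. Then a smooth embedding $\mathbf R^k\to\mathbf R^n$ carries $K$ onto the stationary set of a smooth problem on a convex body that satisfies (FT).*

*Proof.* The first assertion follows from Theorem 3 and Lemma 6.

For the converse, first let $A\subset\Sigma$ be any nonempty compact set of reach greater than $R>0$. Where $\operatorname{dist}(x,A)<R/2$, it follows from [13, Theorem 4.8] that $\operatorname{dist}(x,A)$ is the supremum of $0$ and the functions $R-\|x-y\|$ with $\operatorname{dist}(y,A)=R$. These functions have Hessians at least $-(2/R)I$ there.

Put $H=\psi(\operatorname{dist}(\cdot,A))$, where $\psi$ is smooth, nondecreasing, equal to the identity near $0$, and constant beyond $R/3$. For small $\kappa>0$, the function $\|x\|^2+\kappa H(x)$ is convex, and

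$$S=\{x\mid\|x\|^2+\kappa H(x)\le1\}\tag{8}$$

is a convex body with $0$ in its interior. On $S$ we have $f_0:=1-\|x\|^2\ge\kappa H$, so $A$ is the weak sharp optimal set of $f_0$. Also $\partial S\setminus A\cong\Sigma\setminus A$.

Now let $A$ be the image of $K$ under inverse stereographic projection into an equator $\Sigma'$ of $\Sigma$. By Alexander duality, $\Sigma'\setminus A$ is acyclic. The space $\Sigma\setminus A$ is homotopy equivalent to its suspension. It is therefore simply connected and acyclic, hence contractible. Apply Theorem 13. $\square$

**Remark 15.** Consider $\{(s,t)\mid|t|\le s^2,\ |s|\le1\}$. The midpoint of a chord of length $\ell$ lies within $\ell^2/4$ of this set, so it has positive reach, as in Lemma 6. By (8) and Theorem 13, its inverse stereographic image is a stationary set under (FT) in $\mathbf R^3$. It is two-dimensional and has a cut point, so it is not homeomorphic to any convex set.

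The second condition in (b) cannot be dropped when $n\ge6$. Remove from $\Sigma$ an open smooth regular neighborhood of a finite acyclic 2-complex with nontrivial fundamental group. The remaining domain is contractible, by duality and general position, but its complement is not. This construction is due to Newman [17].

**4.5. Dimension Five.** We use corks, which were discovered by Akbulut [18].

**Lemma 16.** *For $n=5$ there are diffeomorphic smooth domains $A_0,A_1\subset\Sigma$, contractible and with contractible complements, such that:*

(i) *a homeomorphism of $\mathbf B$ carries $A_0$ onto $A_1$;*

(ii) *$A_0$ is split;*

(iii) *no $C^2$ diffeomorphism $\operatorname{cl}(\Sigma\setminus A_1)\to A_1$ fixes $\partial A_1$ pointwise.*

*Proof.* Donaldson [19] found a smooth h-cobordism between closed simply connected four-manifolds $M$ and $M'$ that are not diffeomorphic. We apply the cork theorem [20, 21] in the form [22, Theorem and Addenda (B), (C)]. It provides a sub-h-cobordism $Q$ between compact contractible manifolds $W\subset M$ and $W'\subset M'$, outside which the h-cobordism is a smooth product. Moreover, both $W\times[0,1]$ and $Q$ are diffeomorphic to the five-ball after rounding corners.

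Let $A_0$ and $A_1$ be the images of $W\times\{0\}$ and $W$ under these two diffeomorphisms. The closures of their complements are $W$ and $W'$ with collars attached, and (ii) is immediate.

Freedman's theorem [23, Theorem 7.1A] says that a compact simply connected five-dimensional h-cobordism with product side is a topological product. Applied to $Q$, it gives (i).

A map as in (iii) could be approximated by a smooth diffeomorphism with the same property. Gluing this to the product identification outside $Q$ would give a diffeomorphism $M'\to M$, which is impossible. $\square$

**Theorem 17.** *There are convex bodies $S_0,S_1\subset\mathbf R^5$, each defined by two smooth strongly convex constraints with linearly independent active gradients, on which $f_0=1-\|x\|^2$ has weak sharp optimal sets $A_0,A_1$ with the following properties.*

(i) *The pairs $(S_0,A_0)$ and $(S_1,A_1)$ are homeomorphic, and both satisfy condition (b) of Theorem 13.*

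(ii) *The pair $(S_0,A_0)$ satisfies condition (c).*

(iii) *No problem in $\mathbf R^5$ with a $C^2$ objective and a compact convex feasible set satisfies (FT) with stationary set $A_1$.*

*Proof.* Take $A_0$ and $A_1$ from Lemma 16. Choose smooth compactly supported functions $h_j$ such that $A_j=\Sigma\cap\{h_j\le0\}$ and $0$ is a regular value of $h_j|_\Sigma$. For small $\kappa>0$, put

$$S_j=\{x\mid\|x\|^2-1\le0,\ \ \|x\|^2-1+\kappa h_j(x)\le0\}.$$

Both constraints are strongly convex and hold strictly at $0$. They are simultaneously active only on $\partial A_j$, where their gradients are independent. For some constant $C$ and all $x\in S_j$,

$$\operatorname{dist}(x,A_j)\le C\max\{1-\|x\|,\ \kappa h_j(x)\}\le Cf_0(x).$$

So $A_j$ is the weak sharp optimal set. Each pair $(S_j,A_j)$ is radially homeomorphic to $(\mathbf B,A_j)$, which proves (i).

Every smooth tube about $A_0$ is isotopic to $A_0$, and is therefore split. Proposition 12 gives (ii).

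Suppose a problem as in (iii) exists. Its feasible set contains the convex hull of $A_1$, which has an interior point in $\operatorname{int}\mathbf B$. Take this point as the new origin. Radial projection from it is a diffeomorphism of the original sphere onto the new unit sphere, and it carries $A_1$ onto $A'$. So $A'$ is a smooth domain, and every tube about it is $C^2$ ambient isotopic to it. Proposition 8 then yields a diffeomorphism forbidden by Lemma 16(iii). $\square$

Propositions 8 and 12 hold for all $n\ge2$, so in $\mathbf R^5$ they still give one necessary and one sufficient condition. We do not claim that these two conditions coincide there. Theorem 17 shows that any exact condition in that dimension must depend on more than the homeomorphism type of $(S,A)$.
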